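# The Spectrum of Minimax Learning Rates for Public-Private Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast an unexploitable policy can be learned offline in a fixed two-player zero-sum game with a public context and private types. Liu, Chen, Wang and Simchi-Levi (2026) prove a rate of $\tilde O(1/\sqrt n)$. In their model, with state probabilities bounded away from zero, we show that the minimax exploitability of every game is zero, exponentially small, or $\tilde\Theta(n^{-\alpha})$ for a rational $\alpha\ge 1/2$. We then identify exactly which exponents each information structure allows. If only the opponent has private information, the only exponent is $1/2$. If only the learner has it, or if types are independent, the exponents are $1/2$ and all rationals $\alpha\ge1$, with nothing in between. With correlated types, every rational $\alpha\ge1/2$ occurs, and two types per player suffice. One algorithm attains all these rates up to an exponentially small term. For almost every reward function, $1/\sqrt n$ cannot be improved unless a single policy is optimal under every prior.

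## 1 Introduction

Offline reinforcement learning seeks good decisions from a fixed log of past interactions. Its typical guarantee is that a pessimistic learner with adequate coverage loses $\tilde O(1/\sqrt n)$ after $n$ samples (Jin et al., 2021). The same rate holds in fully observed zero-sum games under unilateral coverage (Cui and Du, 2022), and it is optimal in the worst case over Markov games (Yan et al., 2022).

Many strategic interactions are instead Bayesian games (Harsanyi, 1967), in which each player holds a private type. Liu et al. (2026) formulated offline learning for such games and again obtained $\tilde O(1/\sqrt n)$, without a lower bound. Here the difficulty has a different source. Rewards in their model are deterministic, so the log soon reveals the reward table. A fully observed game would then be solved exactly. With private types, the learner still needs the distribution of the types.

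That distribution can be estimated only to accuracy $1/\sqrt n$, which suggests that exploitability can fall no faster whenever the distribution matters. We show that this is true for almost every game, and that the exceptions can be classified completely. A game may have many maximin policies, some of which insure the learner against estimation error. The cost of this insurance can be any rational power of the error that is at least one, and the information structure decides which powers are possible.

We make three contributions:

- **Classification by Information Structure.** We list all possible minimax rates according to who holds private information (Theorem 3.1). Exponents strictly between $1/2$ and $1$ occur, but only when both players have private types and these are correlated.
- **Exact Examples and a Generic Lower Bound.** For every rational $\alpha>1/2$, we construct a game with two types per player and rate $\Theta((\log n/n)^\alpha)$ (Theorem 3.2). For almost every reward function, the minimax risk is either zero or $\Theta(1/\sqrt n)$ (Theorem 3.3).
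- **Optimal Learning in Every Game.** We characterize the minimax risk by a deterministic quantity and give one algorithm that attains it (Theorem 4.1). The behavior policy enters only an exponentially small term.

## 2 Preliminaries

We use the model of Liu et al. (2026). A state $s=(c,x^1,x^2)\in\mathcal S=\mathcal C\times\mathcal X_1\times\mathcal X_2$ is drawn from an unknown prior $\rho$. Player $i$ sees $(c,x^i)$ and chooses $a^i\in\mathcal A_i$. Player 2 then pays Player 1 the amount $r(s,a^1,a^2)\in[-1,1]$. All sets are finite. We write $S=|\mathcal S|$ and $\mathcal A=\mathcal A_1\times\mathcal A_2$. By a *game* we mean these sets together with $r$.

### 2.1 Prescriptive Policies and Exploitability

The learner is Player 1. Its policies $\pi:\mathcal C\times\mathcal X_1\to\Delta(\mathcal A_1)$ form a polytope $\Pi_1$, whose dimension we call $d$. Against a best response, $\pi$ earns
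$$F_\rho(\pi)=\sum_{c,x^2}\min_{a^2}\sum_{x^1,a^1}\rho(s)\,\pi(a^1\mid c,x^1)\,r(s,a^1,a^2).$$
The value and the exploitability gap are
$$V^\star(\rho)=\max_{\pi}F_\rho(\pi),\qquad \mathrm{Gap}_\rho(\pi)=V^\star(\rho)-F_\rho(\pi)\in[0,2].$$
Unmarked norms are $\ell_1$ norms. The function $F$ is concave and piecewise affine in each argument separately, and it is 1-Lipschitz in $\rho$.

### 2.2 Offline Data and the Minimax Risk

The finite-game guarantee of Liu et al. requires $n$ to exceed the reciprocal of the smallest logged probability. We likewise keep probabilities away from zero. Fix any $\gamma\in(0,1)$, and let $\Delta_\gamma(E)$ be the set of distributions on $E$ with all masses at least $\gamma/|E|$. The prior lies in a known class $\mathcal P$, which is one of the following:

- the **joint class** $\Delta_\gamma(\mathcal S)$, which is the default;
- the **independent class** of priors $(p\otimes q)(s)=p(c,x^1)\,q(x^2\mid c)$, where $p\in\Delta_\gamma(\mathcal C\times\mathcal X_1)$ and $q(\cdot\mid c)\in\Delta_\gamma(\mathcal X_2)$.

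The two coincide when $|\mathcal X_2|=1$. In both, $\rho(s)\ge\gamma^2/S$.

The log contains $n$ i.i.d. tuples $(s,a^1,a^2,r(s,a^1,a^2))$, with actions drawn from a behavior pair $(\mu_1,\mu_2)$. Either player can deviate to any action. Hence the unilateral coverage assumption $C^\star_{\rm Pres}<\infty$ of Liu et al. holds here exactly when $\mu_1$ and $\mu_2$ have full support, which we assume. Let $\mu_{\min}>0$ be the smallest probability of a joint action at any state. The probability that some entry of $r$ is missing from the log is at most
$$\varepsilon_n=S|\mathcal A|\exp(-n\gamma^2\mu_{\min}/S).$$

The **minimax risk** of a game is
$$R_n=\inf_{\hat\pi}\ \sup_{\rho\in\mathcal P}\ \mathbb E_\rho\,\mathrm{Gap}_\rho(\hat\pi).$$
The infimum includes randomized learners that know $r$ and $\mu$, which makes lower bounds stronger. Our algorithm knows neither. Constants in $\lesssim$, $\asymp$, $O$ and $\Theta$ depend only on the game and $\gamma$.

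## 3 Information Asymmetry and Learning Rates

In this section we list the possible rates, construct games that have them, and identify the typical case.

### 3.1 The Possible Rates

**Theorem 3.1 (Rate Spectrum).** *For every game and either prior class, exactly one of the following holds.*

- **(Z)** *One policy is maximin under every prior in $\mathcal P$, and $R_n=0$.*
- **(E)** *$R_n=e^{-\Theta(n)}$.*
- **(P)** *$n^{-\alpha}\lesssim R_n\lesssim(\log n/n)^\alpha$ for a rational $\alpha\ge1/2$. If $\alpha=1/2$, then $R_n\asymp n^{-1/2}$.*

*For every $\gamma$, the cases that occur are exactly these:*

| Who has private types | (Z) | (E) | Exponents in (P) |
|---|---|---|---|
| Neither player | yes | no | none |
| Only Player 2 | yes | no | $\{1/2\}$ |
| Only Player 1 | yes | yes | $\{1/2\}\cup(\mathbb Q\cap[1,\infty))$ |
| Unrestricted, independent class | yes | yes | $\{1/2\}\cup(\mathbb Q\cap[1,\infty))$ |
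| Unrestricted, joint class | yes | yes | $\mathbb Q\cap[1/2,\infty)$ |

Appendices A.2–A.4 contain the proof.

**Proof Sketch.** Consider the least gap that can be guaranteed when the prior is known to within $\delta$. This function of $\delta$ is semialgebraic, so near zero it either vanishes or behaves like a rational power.

The missing interval $(1/2,1)$ has a different cause. When Player 2's type says nothing about Player 1's, the problem reduces to a linear program with the prior only on its right-hand side. If the first-order loss can be removed at all, a policy correction of size $O(\delta)$ removes it and leaves a loss of $O(\delta^2)$. Correlation puts Player 2's posterior into the coefficients of the program, and this argument no longer applies.

### 3.2 Games with Prescribed Exponents

**Theorem 3.2 (Exact Rates).** *The following games exist, each with one public context.*

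1. *For each rational $\alpha>1/2$, a game with two types per player and $R_n\asymp(\log n/n)^\alpha$.*
2. *For each rational $\alpha\ge1$, a game with three types for Player 1, one type for Player 2, and $R_n\asymp n^{-\alpha}(\log n)^{\alpha-1/2}$.*

Part 1 also shows that the logarithm in case (P) cannot be reduced in general. Appendix A.4 gives the constructions.

**Proof Sketch.** Player 1's mixed action encodes an estimate of Player 2's posterior mean $t$, together with an error margin. For $t>0$, chains of linear tests make a margin of $t^l$ free and charge any excess at price $t^k$. If a margin $\delta$ is needed, the worst case is $t\asymp\delta^{1/l}$, at cost $\delta^{1+k/l}$. One type of Player 2 runs these tests. The other checks that Player 1's types submit the same report. In Part 2, an uninformed opponent can enforce agreement only weakly, which multiplies the cost by a further $n^{-1/2}$.

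Solving the empirical game does not suffice for these rates. In Part 1, reporting the empirical $t$ with no margin is exactly maximin for the empirical prior, yet its gap has order $n^{-1/2}$.

### 3.3 A Lower Bound for Almost Every Game

We next ask how often these improvements are available.

**Theorem 3.3 (Generic Tightness).** *Fix the context, type and action sets, and use the joint class. For Lebesgue-almost every $r$, either (Z) holds or $R_n\asymp n^{-1/2}$.*

Thus the exponent of Liu et al. is optimal for almost every game in which the prior matters, even when rewards are known. Appendix A.5 contains the proof.

## 4 Rate-Optimal Offline Learning

In this section we give the algorithm and the two-sided bound on which Section 3 rests.

### 4.1 A Weighted Exploitability Objective

The algorithm guards against every prior and discounts those far from the data. For $\bar\rho\in\mathcal P$ and $\lambda\ge0$, define
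$$L_{\bar\rho,\lambda}(\pi)=\max_{\rho\in\mathcal P}\ \mathrm{Gap}_\rho(\pi)\,e^{-\lambda\|\rho-\bar\rho\|^2},\qquad \Psi(\lambda)=\sup_{\bar\rho\in\mathcal P}\ \min_{\pi\in\Pi_1}L_{\bar\rho,\lambda}(\pi).$$

**Algorithm 1 (Weighted Exploitability Minimization).**

1. Read $r$ from the log. If an entry is missing, return any policy.
2. Let $\hat\rho$ be the empirical state distribution, and let $\bar\rho$ be a nearest point of $\mathcal P$.
3. Return a minimizer of $L_{\bar\rho,\lambda}$ with $\lambda=n/(16S)$.

We analyze only the statistical performance of this rule.

### 4.2 Minimax Risk Analysis

**Theorem 4.1.** *For every game, either prior class, and every $n\ge1$,*
$$\frac{\Psi(nS/\gamma^2)}{(d+1)^2}\ \le\ R_n\ \le\ 3\,\Psi\!\left(\frac n{16S}\right).$$
*Under every $\rho\in\mathcal P$, Algorithm 1 has expected gap at most $3\Psi(n/(16S))+2\varepsilon_n$.*

Since $\Psi$ is nonincreasing, the algorithm's risk is at most $3(d+1)^2R_m+2\varepsilon_n$ whenever $1\le m\le\gamma^2n/(16S^2)$. It therefore competes in each game with the best learner designed for that game.

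**Proof Sketch.** Concentration of $\hat\rho$ gives the upper bound. For the lower bound, Helly's theorem selects $d+1$ priors that no policy can serve at once. A change of measure then costs at most the discount built into $L$. Appendix A.1 has the details.

## 5 Related Work

**Offline Learning in Zero-Sum Games.** The closest work is Liu et al. (2026), whose model and performance measure we use. Cui and Du (2022) and Yan et al. (2022) study the worst case over fully observed games. Zhang et al. (2026) obtain faster rates for a KL-regularized objective, whereas our games are unregularized. Maiti et al. (2023) give instance-dependent bounds for matrix games with noisy entries. To our knowledge, the possible rates for a fixed Bayesian game with an unknown prior have not been classified before.

**Classifications of Learning Rates.** Finite partial monitoring has four possible regret rates (Bartók et al., 2014). Lattimore (2022) obtains a continuum with infinitely many outcomes, and the exponent $4/7$ in a finite game under Rustichini's regret. Yang and Yuan (2026) derive a range of local rates for linear stochastic optimization from the geometry of the feasible set. Our feasible set is a polytope and every sample is fully observed. The range of exponents comes from the opponent's response to hidden information.

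**Moduli and Semialgebraic Methods.** Describing minimax risk by a modulus follows Donoho and Liu (1991), and Chatterjee et al. (2016) do so for convex optimization. The quantity $\Psi$ is related to the decision-estimation coefficient of Foster et al. (2021). Our change of measure is of the kind used by Brown and Low (1996). Minimax regret under type uncertainty appears in Hyafil and Boutilier (2004). Bewley and Kohlberg (1976) derived fractional-power expansions for stochastic games by real-algebraic methods. We use that idea to prove that the exponent is rational. Our main contribution is to determine which exponents occur.

## 6 Conclusion

The $1/\sqrt n$ rate for public-private games is generically tight whenever the prior matters. In particular games it can be improved to any larger rational exponent, and exponents between $1/2$ and $1$ require correlated private types. These results concern a fixed game with deterministic rewards and priors bounded away from zero. Classifying the rates without this floor, or for multi-stage games, remains open.

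## AI Use Statement

An AI model produced this paper, including its proofs.

## References

- G. Bartók, D. Foster, D. Pál, A. Rakhlin, C. Szepesvári (2014). Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.* 39.
- T. Bewley, E. Kohlberg (1976). The asymptotic theory of stochastic games. *Math. Oper. Res.* 1.
- J. Bochnak, M. Coste, M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.
- L. Brown, M. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.
- S. Chatterjee, J. Duchi, J. Lafferty, Y. Zhu (2016). Local minimax complexity of stochastic convex optimization. arXiv:1605.07596.
- Q. Cui, S. Du (2022). When are offline two-player zero-sum Markov games solvable? *NeurIPS*.
- D. Donoho, R. Liu (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
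- J. Harsanyi (1967). Games with incomplete information played by "Bayesian" players, Part I. *Management Science* 14.
- A. Hoffman (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.
- N. Hyafil, C. Boutilier (2004). Regret minimizing equilibria and mechanisms for games with strict type uncertainty. *UAI*.
- Y. Jin, Z. Yang, Z. Wang (2021). Is pessimism provably efficient for offline RL? *ICML*.
- T. Lattimore (2022). Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. arXiv:2202.10997.
- S. D. Liu, C. Chen, J. Wang, D. Simchi-Levi (2026). Pessimistic minimax learning for public-private information games under unilateral coverage. arXiv:2610.04997.
- A. Maiti, K. Jamieson, L. Ratliff (2023). Instance-dependent sample complexity bounds for zero-sum matrix games. arXiv:2303.10565.
- Y. Yan, G. Li, Y. Chen, J. Fan (2022). Model-based reinforcement learning for offline zero-sum Markov games. arXiv:2206.04044.
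- H. Yang, M. Yuan (2026). Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007.
- Y. Zhang, C. Chen, N. Jiang (2026). Beyond pessimism: offline learning in KL-regularized games. arXiv:2604.06738.

## Appendix A: Proofs

We use three classical tools.

- **Helly's theorem.** If a family of compact convex subsets of $\mathbb R^d$ has empty intersection, so does a subfamily with at most $d+1$ members.
- **Hoffman's bound** (Hoffman, 1952). For each matrix $A$ there is a constant $H$, independent of $b$, with the following property. If $\{z:Az\le b\}$ is nonempty, every $z_0$ lies within $H\|(Az_0-b)_+\|_\infty$ of it.
- **Semialgebraic functions** (Bochnak et al., 1998). Sets and functions defined by polynomial inequalities and quantifiers over the reals are semialgebraic. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals. A semialgebraic function of one variable is $C^1$ off a finite set. If it is positive on some $(0,\delta_0)$, it is asymptotic at $0$ to $c\delta^v$, with $c>0$ and $v\in\mathbb Q$.

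### A.1 Proof of Theorem 4.1

**Upper bound.** First suppose that $r$ is known, and run Steps 2 and 3. Hoeffding's inequality and a union bound over subsets of $\mathcal S$ give
$$\mathbb P(\|\hat\rho-\rho\|\ge u)\le2^Se^{-nu^2/2}.$$
Hence $Y=\exp(n\|\hat\rho-\rho\|^2/4)$ satisfies $\mathbb P(Y\ge y)\le2^Sy^{-2}$ for $y\ge1$, and $\mathbb EY\le1+2^S$. Since $\|\bar\rho-\rho\|\le2\|\hat\rho-\rho\|$ and $\lambda=n/(16S)$,
$$\mathrm{Gap}_\rho(\hat\pi)\le\Psi(\lambda)e^{\lambda\|\rho-\bar\rho\|^2}\le\Psi(\lambda)Y^{1/S}.$$
Jensen's inequality gives $\mathbb EY^{1/S}\le(1+2^S)^{1/S}\le3$. Algorithm 1 differs from this learner with probability at most $\varepsilon_n$, which costs at most $2\varepsilon_n$.

**Lower bound.** Let $\lambda=nS/\gamma^2$. We may assume $\Psi(\lambda)>0$. Take $0<\psi<\Psi(\lambda)$ and choose $\bar\rho$ with $\min_\pi L_{\bar\rho,\lambda}(\pi)>\psi$. The compact convex sets
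$$K_\rho=\{\pi:\mathrm{Gap}_\rho(\pi)\le\psi e^{\lambda\|\rho-\bar\rho\|^2}\},\qquad\rho\in\mathcal P,$$
have empty intersection. By Helly's theorem, so do at most $d+1$ of them. For any learner, one of these priors $\rho$ therefore satisfies $\mathbb P_{\bar\rho}(\hat\pi\notin K_\rho)\ge1/(d+1)$.

The likelihood ratio between $\bar\rho$ and $\rho$ depends only on the logged states. Its second moment under $\rho$ is
$$\Big(1+\sum_s\frac{(\bar\rho(s)-\rho(s))^2}{\rho(s)}\Big)^n\le e^{\lambda\|\rho-\bar\rho\|^2}.$$
By Cauchy–Schwarz, $\mathbb P_\rho(\hat\pi\notin K_\rho)\ge(d+1)^{-2}e^{-\lambda\|\rho-\bar\rho\|^2}$. Thus $\mathbb E_\rho\mathrm{Gap}_\rho(\hat\pi)\ge\psi/(d+1)^2$. Let $\psi\uparrow\Psi(\lambda)$. ∎

### A.2 Proof of Theorem 3.1: The Three Cases

Write $B(\bar\rho,\delta)=\{\rho\in\mathcal P:\|\rho-\bar\rho\|\le\delta\}$, and define the modulus
$$\omega(\delta)=\sup_{\bar\rho\in\mathcal P}\ \min_\pi\ \max_{\rho\in B(\bar\rho,\delta)}\mathrm{Gap}_\rho(\pi).$$
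It is semialgebraic and nondecreasing. Separating priors inside and outside the ball gives, for every $\delta>0$,
$$\omega(\delta)e^{-\lambda\delta^2}\le\Psi(\lambda)\le\max\{\omega(\delta),\,2e^{-\lambda\delta^2}\}.\tag{1}$$
A maximin policy for $\bar\rho$ has gap at most $2\|\rho-\bar\rho\|$ under $\rho$. Hence
$$\omega(\delta)\le2\delta,\qquad\Psi(\lambda)\le\max_{u\ge0}2ue^{-\lambda u^2}\le\lambda^{-1/2}.\tag{2}$$

If $\omega(2)=0$, then (Z) holds, because $B(\bar\rho,2)=\mathcal P$.

If $\omega(2)>0$ but $\omega(\delta_0)=0$ for some $\delta_0>0$, use (1) with $\delta=2$ on the left and $\delta=\delta_0$ on the right. Theorem 4.1 then gives (E).

Otherwise $\omega(\delta)\asymp\delta^v$ near zero for a rational $v$, and $v\ge1$ by (2). Use (1) with $\delta^2=1/\lambda$ on the left and $\delta^2=v\log\lambda/\lambda$ on the right. This gives (P) with $\alpha=v/2$. When $v=1$, (2) removes the logarithm. ∎

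*Remark.* In case (P), the lower-bound argument of A.1 also applies to the sets $\{\pi:\mathrm{Gap}_\rho(\pi)\le\omega(n^{-1/2})/2\}$, with $\rho$ in a suitable ball of radius $n^{-1/2}$. Every learner therefore has gap $\gtrsim n^{-\alpha}$ with constant probability under some prior. So the exponent also limits high-probability guarantees.

### A.3 Proof of Theorem 3.1: The Excluded Rates

With no private types, playing a maximin strategy of the matrix game at each context is optimal under all priors. This gives the first row. The other exclusions use two lemmas.

**Lemma A.1 (Convex Kinks).** *Suppose that, along a segment in $\mathcal P$, $V^\star$ is locally the maximum of two distinct affine functions that meet at an interior point $\bar\rho$. Then $\omega(\delta)\gtrsim\delta$ for small $\delta$, so $\alpha=1/2$.*

*Proof.* Let $h$ be a unit direction of the segment. Concavity of $F$ in $\rho$ gives, for every $\pi$,
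$$\mathrm{Gap}_{\bar\rho+\delta h}(\pi)+\mathrm{Gap}_{\bar\rho-\delta h}(\pi)\ge V^\star(\bar\rho+\delta h)+V^\star(\bar\rho-\delta h)-2V^\star(\bar\rho).$$
For small $\delta$, the right side is a positive multiple of $\delta$. ∎

**Lemma A.2.** *Suppose that on a polytope $Q\subseteq\mathcal P$ we have a finite sum $F_\rho(\pi)=\sum_y c_y(\rho)\phi_y(\pi)$, with each $c_y$ affine and each $\phi_y$ piecewise affine. Then either $\alpha=1/2$, or $\rho\mapsto\mathrm{Gap}_\rho(\pi)$ is affine on $Q$ for every $\pi$.*

*Proof.* Subdivide $\Pi_1$ into finitely many polytopes on which all $\phi_y$ are affine. For each $\rho\in Q$, one of their vertices is optimal. So $V^\star$ is a maximum of finitely many affine functions on $Q$. If it is affine, so is the gap. Otherwise it has a convex kink on some segment, and Lemma A.1 applies. ∎

**Only Player 2 has private types.** Here $F_\rho(\pi)=\sum_s\rho(s)\min_{a^2}\sum_{a^1}\pi(a^1\mid c)r(s,a^1,a^2)$, so Lemma A.2 applies with $Q=\mathcal P$. If the gap is affine, take a maximin policy for the uniform prior. Its gap is nonnegative and vanishes at a relative interior point, so it vanishes on $\mathcal P$. This gives the exclusions in the second row.

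The exclusions in the third and fourth rows follow from the next statement.

**Proposition A.3 (No Exponent Between 1/2 and 1).** *For the independent class, $\omega(\delta)=o(\delta)$ implies $\omega(\delta)=O(\delta^2)$.*

*Proof.* **Step 1: Fixing Player 2's distribution.** For fixed $p$, Lemma A.2 applies to the polytope of priors $p\otimes q$, with coefficients $q(x^2\mid c)$. Since $\omega(\delta)=o(\delta)$, the gap is affine in $q$. The uniform conditional distribution $\bar q$ is the average of the $|\mathcal X_2|$ cyclic shifts of $q$. Gaps are nonnegative, so
$$\mathrm{Gap}_{p\otimes q}(\pi)\le|\mathcal X_2|\,\mathrm{Gap}_{p\otimes\bar q}(\pi).$$
Let $\bar\omega$ be the modulus of the subclass $\{p\otimes\bar q\}$. Taking marginals does not increase $\ell_1$ distance, so $\bar\omega\le\omega\le|\mathcal X_2|\bar\omega$. It suffices to treat this subclass. We index it by $p\in\Delta_\gamma(O)$, where $O=\mathcal C\times\mathcal X_1$.

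**Step 2: Duality.** Let $J$ be the set of Player 2's deterministic policies. For $j\in J$ and $o\in O$, let $r_j(o,a)\in[-1,1]$ be the reward of action $a$, averaged over $x^2\sim\bar q$. Write $(p\pi)(o,a)=p(o)\pi(a\mid o)$. Then $F_p(\pi)=\min_j\langle r_j,p\pi\rangle$.

Subdivide $\Delta(J)$ into polytopes on which all the maps $\nu\mapsto\max_a\sum_j\nu(j)r_j(o,a)$ are affine. Let $\nu_k$ range over their vertices, and let $w_k(o)\in[-1,1]$ be the value of the map for $o$ at $\nu_k$. For every $m\in\mathbb R^J$, the minimax theorem gives
$$\max_\pi\min_j\{\langle r_j,p\pi\rangle-m_j\}=\min_k\{\langle w_k,p\rangle-\langle\nu_k,m\rangle\}.\tag{3}$$
In particular, $V^\star(p)=\min_k\langle w_k,p\rangle$.

**Step 3: Recentering.** Let $\mathcal G$ be the finite family of affine functions $p(o)-\gamma/|O|$ and $\langle w_k-w_{k'},p\rangle$. We claim that for small $\delta$, every ball $B(\bar p,\delta)$ lies in a ball $B(p_0,D)$ with $\delta\le D\lesssim\delta$ such that
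$$g(p_0)=0\quad\text{or}\quad|g(p_0)|>2D\qquad\text{for every }g\in\mathcal G.\tag{4}$$

Start with $(p_0,D)=(\bar p,\delta)$. If (4) fails, consider the subfamily of functions with $|g(p_0)|\le2D$. By compactness, a subfamily with no common zero in $\Delta_\gamma(O)$ has $\max|g|$ bounded away from zero there. There are finitely many subfamilies, so for small $D$ ours has a common zero. By Hoffman's bound it has one within $HD$ of $p_0$, for a constant $H$. Move $p_0$ to that zero and multiply $D$ by $1+H$.

The new ball contains the old one, and strictly more functions vanish at its center. The process stops within $|\mathcal G|$ steps, which proves the claim.

**Step 4: The local problem.** Let $I=\{k:\langle w_k,p_0\rangle=V^\star(p_0)\}$ and
$$T=\Big\{h:\ \|h\|\le1,\ \sum_oh(o)=0,\ h(o)\ge0\text{ whenever }p_0(o)=\gamma/|O|\Big\}.$$
For $0<\eta\le D$, condition (4) gives $B(p_0,\eta)=p_0+\eta T$ and
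$$V^\star(p_0+\eta h)=V^\star(p_0)+\eta\min_{k\in I}\langle w_k,h\rangle\qquad(h\in T).$$
Define
$$m_j(\pi)=\max_{h\in T}\Big\{\min_{k\in I}\langle w_k,h\rangle-\langle r_j,h\pi\rangle\Big\}.$$
This lies in $[0,2]$, since $0\in T$, and it is 1-Lipschitz in $\pi$. Exchanging the maxima over $h$ and $j$ gives
$$\max_{p\in B(p_0,\eta)}\mathrm{Gap}_p(\pi)=V^\star(p_0)-\min_j\{\langle r_j,p_0\pi\rangle-\eta\,m_j(\pi)\}.\tag{5}$$

Let $\pi_\eta$ minimize (5). Applying (3) with $m=\eta\,m(\pi_\eta)$ shows that $\bar\omega(\eta)\ge\eta\langle\nu_k,m(\pi_\eta)\rangle$ for all $k\in I$. Keep $p_0$ fixed, let $\eta\to0$, and take a limit point $\pi^0$ of $\pi_\eta$. Since $\bar\omega(\eta)=o(\eta)$,
$$\mathrm{Gap}_{p_0}(\pi^0)=0,\qquad\langle\nu_k,m(\pi^0)\rangle=0\quad(k\in I).\tag{6}$$

**Step 5: A small correction.** Apply (3) at $p_0$ with $m=D\,m(\pi^0)$. By (6), the terms with $k\in I$ equal $V^\star(p_0)$. By (4) and $m_j(\pi^0)\le2$, the other terms are larger. Therefore the system
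$$z\ge0,\qquad\sum_az(o,a)=p_0(o)\ \ (o\in O),\qquad\langle r_j,z\rangle\ge V^\star(p_0)+D\,m_j(\pi^0)\ \ (j\in J)$$
is feasible.

The point $p_0\pi^0$ violates this system by at most $2D$, and the coefficient matrix depends only on the game. Hoffman's bound therefore gives a solution $z$ within $O(D)$ of $p_0\pi^0$, uniformly in $p_0$. Since $p_0(o)\ge\gamma/|O|$, the policy $\pi(a\mid o)=z(o,a)/p_0(o)$ is within $O(D)$ of $\pi^0$. By (5), its gap on $B(p_0,D)\supseteq B(\bar p,\delta)$ is at most
$$D\max_j\{m_j(\pi)-m_j(\pi^0)\}=O(D^2)=O(\delta^2).\qquad∎$$

### A.4 Proof of Theorem 3.2 and Completion of Theorem 3.1

We describe each game by Player 1's loss $-r$, up to a positive scale factor that puts it in $[-1,1]$. Player 1's actions are the vertices of a box, and losses are affine on the box. A mixed action then matters only through its mean, so each type in effect chooses a point of the box. If Player 2's types have action lists of different lengths, we pad with duplicates.

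#### A.4.1 A system of linear tests

Write a rational $v\ge1$ as $1+k/l$, with integers $k\ge0$ and $l\ge1$. Let
$$z=(u,y_0,\dots,y_{k-1},h_0,\dots,h_l)\in Z=[-1,1]\times[0,1]^{k+l+1},$$
and set $y_k=0$ and $\tilde z=(1,z)$. For $t\in[-1,1]$, let $f_j(z,t)$ range over the functions
$$0,\qquad\pm(t-u)-y_0-h_l,\qquad ty_i-y_{i+1}\ \ (0\le i<k),\qquad h_{i+1}-th_i\ \ (0\le i<l).$$
Each is affine in $z$ and in $t$ separately, and 3-Lipschitz in $z$ for $\|\cdot\|_\infty$. Put $\ell(z,t)=\max_jf_j(z,t)\ge0$. Note that $\ell((t,0,\dots,0),t)=0$.

**Lemma A.4.**

*(a) For $\bar t\in[-1,1]$ and $0<\delta\le1$, some $z\in Z$ satisfies $\ell(z,t)\le3^k\delta^v$ for all $t\in[-1,1]$ with $|t-\bar t|\le\delta$.*

*(b) For small $\delta$, put $t_0=(\delta/2)^{1/l}$ and $t_1=t_0+2\delta$. Every $z\in Z$ satisfies $\ell(z,t_1)\ge\delta/8$ or $\ell(z,t_0)\ge2^{-v-3}\delta^v$.*

*Proof.* (a) Take $u=\bar t$. If $\bar t-\delta\ge\delta^{1/l}$, set $y_i=0$ and $h_i=(\bar t-\delta)^i$. Then $h_l\ge\delta$ and $h_{i+1}\le th_i$, so $\ell(z,t)=0$.

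Otherwise every relevant $t$ is at most $\tau=\min\{1,3\delta^{1/l}\}$. Set $h_i=0$, and $y_i=\delta\tau^i$ for $i<k$. If $k\ge1$, the only test that can be positive is $ty_{k-1}\le\delta\tau^k\le3^k\delta^v$. If $k=0$, then $\ell(z,t)\le\delta$.

(b) Let $\epsilon=\ell(z,t_0)$. If $\epsilon\ge\delta/8$ or $\ell(z,t_1)\ge\delta/8$, we are done, so assume neither. Then
$$2\delta\le|t_0-u|+|t_1-u|\le2(y_0+h_l)+\delta/4,$$
so $y_0+h_l\ge7\delta/8$. For small $\delta$ we have $t_0\le1/2$. Iterating $h_{i+1}\le t_0h_i+\epsilon$ gives $h_l\le t_0^l+2\epsilon\le3\delta/4$. Hence $y_0\ge\delta/8$. Iterating $y_{i+1}\ge t_0y_i-\epsilon$ gives $0=y_k\ge t_0^ky_0-2\epsilon$. Thus $\epsilon\ge t_0^k\delta/16=2^{-v-3}\delta^v$. ∎

#### A.4.2 Two types per player

Let $v=2\alpha>1$. Player 1 has type $x^1\in\{-1,+1\}$ and chooses $z\in Z$. Player 2 has two types:

- Type 1 chooses a sign $\sigma$ and a coordinate $i$ of $\tilde z$. The loss is $\sigma x^1\tilde z_i$.
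- Type 2 chooses a test $j$. The loss is $f_j(z,x^1)$.

Write $p_\pm=\rho(\pm1,1)$ and $q_\pm=\rho(\pm1,2)$. Let $t(\rho)=(q_+-q_-)/(q_++q_-)$, which is Lipschitz on $\mathcal P$. Against a best response, the policy $(z^+,z^-)$ loses
$$\|p_+\tilde z^+-p_-\tilde z^-\|_\infty+\max_j\{q_+f_j(z^+,1)+q_-f_j(z^-,-1)\}.\tag{7}$$
The constant coordinate of $\tilde z$ makes the first term at least $|p_+-p_-|$. The second term is nonnegative. When $z^+=z^-=z$, the two terms equal $|p_+-p_-|$ and $(q_++q_-)\ell(z,t(\rho))$. Therefore
$$V^\star(\rho)=-|p_+-p_-|,\qquad\mathrm{Gap}_\rho(z,z)=(q_++q_-)\,\ell(z,t(\rho)).$$

**Upper bound.** Lemma A.4(a) gives $\omega(\delta)\lesssim\delta^v$. By (1), $\Psi(\lambda)\lesssim(\log\lambda/\lambda)^{v/2}$.

**Lower bound.** Let $\rho^t$ have $p_\pm=1/4$ and $q_\pm=(1\pm t)/4$. It lies in $\mathcal P$ for $|t|\le1-\gamma$, and it has value zero. Put $D=\|z^+-z^-\|_\infty$. Under $\rho^t$, the first term of (7) is $D/4$. The second is nonnegative and at least $(\ell(z^+,t)-3D)/2$. Hence
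$$\ell(z^+,t)\le12\,\mathrm{Gap}_{\rho^t}(z^+,z^-).$$
Take $\bar\rho=\rho^{t_0}$ and note that $\|\rho^{t_1}-\rho^{t_0}\|=\delta$. Lemma A.4(b) yields
$$\Psi(\lambda)\gtrsim\min\{\delta^v,\ \delta e^{-\lambda\delta^2}\}.$$
Choose $\delta^2=(v-1)\log\lambda/(4\lambda)$. For large $\lambda$ we have $e^{-\lambda\delta^2}=\lambda^{-(v-1)/4}\ge\delta^{v-1}$, so $\Psi(\lambda)\gtrsim(\log\lambda/\lambda)^{v/2}$. Theorem 4.1 now proves Part 1.

#### A.4.3 An uninformed opponent

Let $v=2\alpha-1\ge1$. Player 1 has type $x^1\in\{-1,0,+1\}$, with masses $p_-,p_0,p_+$, and chooses $(z,\xi)\in Z\times[0,1]$. Player 2 has one type and three kinds of action, where $\sigma$ is a sign:

| Action | Loss if $x^1=\pm1$ | Loss if $x^1=0$ |
|---|---|---|
| $(\sigma,i)$ | $\sigma\tilde z_i$ | $-2\sigma\tilde z_i$ |
| $\sigma$ | $\sigma x^1\xi$ | $0$ |
| $j$ | $f_j(z,x^1)-\xi$ | $0$ |

The loss against a best response is the largest of
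$$T_1=\|p_+\tilde z^++p_-\tilde z^--2p_0\tilde z^0\|_\infty,\qquad T_2=|p_+\xi^+-p_-\xi^-|,$$
$$T_3=\max_j\big\{p_+(f_j(z^+,1)-\xi^+)+p_-(f_j(z^-,-1)-\xi^-)\big\}.$$
We have $T_1\ge|p_++p_--2p_0|$, with equality when all types use the same $z$. Let $t(\rho)=(p_+-p_-)/(p_++p_-)$. The common choice $z=(t(\rho),0,\dots,0)$ and $\xi=0$ makes $T_2=T_3=0$. Hence $V^\star(\rho)=-|p_++p_--2p_0|$.

**Upper bound.** Fix $\bar\rho$, with masses $\bar p_\pm$ on the types $\pm1$, and let $\delta$ be small. By Lemma A.4(a), there are a constant $C$ and a common $z$ with $\ell(z,t(\rho))\le W:=C\delta^v$ on $B(\bar\rho,\delta)$. Set $\xi^\pm=W/\bar p_\pm\in[W,1]$. On this ball $T_3\le0$, so
$$\mathrm{Gap}_\rho\le T_2=W\,|p_+/\bar p_+-p_-/\bar p_-|\lesssim\delta^v\|\rho-\bar\rho\|.$$
It follows that $\Psi(\lambda)\lesssim\delta^v\lambda^{-1/2}+e^{-\lambda\delta^2}$. Taking $\delta^2=(v+1)\log\lambda/\lambda$ gives
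$$\Psi(\lambda)\lesssim\lambda^{-1/2}(\log\lambda/\lambda)^{v/2}.$$

**Lower bound.** Let $\rho^t$ have $p_\pm=(1\pm t)/3$ and $p_0=1/3$. For $|t|\le1-\gamma$, it lies in $\mathcal P$ and has value zero. Also $\|\rho^t-\rho^{t'}\|=\frac23|t-t'|$.

For large $\lambda$, put $\eta=\lambda^{-1/2}$ and $\delta^2=\log\lambda/(8\lambda)$, and take $t_0,t_1$ from Lemma A.4(b). Fix a policy $\pi$ and let $\epsilon=L_{\rho^{t_0},\lambda}(\pi)$. The gap of $\pi$ is at most $2\epsilon$ at $t_0$ and at $t_0+\eta$. At $t_1$ it is at most $\epsilon\lambda^{2/9}\le\epsilon/\eta$.

The expressions inside the norms in $T_1$ and $T_2$ are affine in $t$, with slopes $(\tilde z^+-\tilde z^-)/3$ and $(\xi^++\xi^-)/3$. Subtracting their values at $t_0$ and $t_0+\eta$ gives
$$\|z^+-z^-\|_\infty\le12\epsilon/\eta,\qquad\xi^++\xi^-\le12\epsilon/\eta.$$
Under $\rho^t$ we also have
$$T_3\ge\tfrac23\ell(z^+,t)-3\|z^+-z^-\|_\infty-\xi^+-\xi^-.$$
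So $\ell(z^+,t_0)$ and $\ell(z^+,t_1)$ are both $O(\epsilon/\eta)$. Lemma A.4(b) forces $\epsilon\gtrsim\eta\delta^v$, which matches the upper bound. Theorem 4.1 now proves Part 2. ∎

#### A.4.4 The remaining entries of the table

The zero reward gives (Z) in every row.

For $\alpha=1/2$ in the second row, pay Player 1 one unit for guessing Player 2's binary type. Then $V^\star$ is the larger of the two masses, and Lemma A.1 applies.

For the third row, give Player 1 two types with masses $p_\pm$ and a choice $u\in[0,2/\gamma]$. Fix $\theta\ge0$. Player 2 either passes, for loss zero, or picks a sign $\sigma$. In the latter case the loss is $\sigma-\theta$ for type $+$ and $-\sigma u-\theta$ for type $-$. The choice $u=p_+/p_-$ is available, so the value is zero and
$$\mathrm{Gap}_\rho(u)=\max\{0,\ |p_+-up_-|-\theta\}.$$
Let $\omega_\theta$ be the modulus of this game. The expression $p_+-up_-$ has slope $1+u\ge1$ in $p_+$. So $\omega_0(\delta)\ge\delta/2$ for small $\delta$, and $\theta=0$ gives $\alpha=1/2$. In general $\omega_\theta=\max\{0,\omega_0-\theta\}$, so any $0<\theta<\omega_0(2)$ gives (E).

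Games in the third row also belong to the fourth and fifth. Together with Theorem 3.2, this completes the proof of Theorem 3.1. ∎

### A.5 Proof of Theorem 3.3

The exceptional rewards are those with $\omega(2)>0$ and $\omega(\delta)=o(\delta)$. They form a semialgebraic, hence measurable, set. Positive scaling preserves this set, so we may drop the bound $|r|\le1$. By Fubini's theorem, it suffices to fix $r_0$ and prove the claim for $r=r_0+g(c,x^1,a^1)$, for almost every $g$. Let $F^0$ be the payoff function of $r_0$. The difference $F-F^0$ is linear in $\pi$ and linear in $\rho$.

**Step 1: Choosing $g$.** Let $\Pi^0$ be the set of policies that are projections of vertices of the hypograph of $F^0_\rho$, for some rational $\rho\in\mathcal P$. Let $N$ consist of:

- the rational priors in $\mathcal P$;
- all breakpoints of $\rho\mapsto F^0_\rho(\pi)$, for $\pi\in\Pi^0$, along segments joining rational priors in $\mathcal P$.

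Both $\Pi^0$ and $N$ are countable, and neither depends on $g$.

For fixed $\rho$, the value is convex in $g$, hence differentiable almost everywhere. Every maximin policy $\pi$ supplies the subgradient $(\rho(c,x^1)\pi(a^1\mid c,x^1))_{c,x^1,a^1}$. Since $\rho$ has full support, the maximin policy is unique wherever the value is differentiable. So for almost every $g$, it is unique at all $\rho\in N$. Fix such a $g$. At a rational prior, the maximin policy is the unique maximizer of $F^0_\rho$ plus a linear function, and so belongs to $\Pi^0$.

**Step 2: Reduction to a segment.** If all rational priors have the same maximin policy, then (Z) holds by density and continuity. Otherwise, join two rational priors with different maximin policies by a segment $\rho_\tau$, $\tau\in[0,1]$.

The set of $\tau$ with several maximizers is semialgebraic and contains no rational, so it is finite. Off this set, let $\pi_\tau$ be the maximizer and put
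$$\kappa(\tau)=\inf_{\pi\ne\pi_\tau}\frac{\mathrm{Gap}_{\rho_\tau}(\pi)}{\|\pi-\pi_\tau\|}.$$
This is positive, because the gap is convex and piecewise affine on a polytope and has a single zero. Both $\pi_\tau$ and $\kappa$ are semialgebraic. They are therefore $C^1$ on finitely many open intervals that cover all but finitely many points of $[0,1]$.

**Step 3: A moving optimum.** Suppose $\pi_\tau$ has a nonzero derivative at a point $\tau$ of these intervals. For small $\delta$, $\|\pi_{\tau+\delta}-\pi_{\tau-\delta}\|\gtrsim\delta$, while $\kappa(\tau\pm\delta)$ stays bounded away from zero. Every policy then has gap $\gtrsim\delta$ under one of $\rho_{\tau\pm\delta}$. Thus $\omega(\delta)\gtrsim\delta$, and $\alpha=1/2$.

**Step 4: A jumping optimum.** Otherwise $\pi_\tau$ is constant on each interval. Each interval contains a rational, so these constants lie in $\Pi^0$. By continuity, each is also optimal at the endpoints of its interval. The unique maximizers at $\tau=0$ and $\tau=1$ differ, so two adjacent intervals carry different policies $\pi^-$ and $\pi^+$.

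Both policies are optimal at the common endpoint $\tau$, so $\rho_\tau\notin N$. Their payoffs are therefore affine along the segment near $\tau$. The two affine functions are distinct, because the maximizer is unique on either side. Near $\tau$, $V^\star$ is their maximum, and Lemma A.1 gives $\alpha=1/2$.

In both cases, Theorem 3.1 gives $R_n\asymp n^{-1/2}$. ∎
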